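# On how long a memoryless source over a countable alphabet can defeat a universal code

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of distributions over the positive integers can have finite single letter redundancy while the per-symbol redundancy of its length-$n$ *i.i.d.* strings tends to a positive limit $\tau$. This concerns expected codelengths, and the source responsible may change with $n$. We ask for how long one source can actually make a code waste bits. Fix $\delta>0$ and $0<\gamma<1$. Call a blocklength *bad* for a source if, with probability above $\gamma$, the code exceeds the ideal codelength by more than $\delta$ bits per symbol.

Every class with finite single letter redundancy has a code for which the bad blocklengths of each source lie in at most $\lfloor\tau/\delta\rfloor$ long windows, whose extent is set by the quantiles of the class, and boundedly many windows of bounded ratio. If the entropies are also bounded, each source has a good blocklength between $m$ and a tower of $\lfloor\tau/\delta\rfloor$ exponentials with $O(m)$ on top. The tower cannot be avoided. The class defined by $E\lfloor\log_2X\rfloor\le c$ has $\tau=c$, and when $c/\delta$ is not an integer its optimal waiting time is a tower of height exactly $\lfloor c/\delta\rfloor$ with $\Theta(m)$ on top.

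Finally, for every class, the minimax probability of wasting more than $\delta$ bits per symbol at some blocklength beyond $m$, in the limit of large $m$, lies between $1-e^{-\tau/\delta}$ and $\min(1,\tau/\delta)$. Both bounds are attained.

---

Hosseini and Santhanam [1] proved two facts about classes of distributions over $\mathbb N$ with finite single letter redundancy. Such a class is always tight, and its length-$n$ redundancy may nevertheless grow linearly. They read the second fact as saying that a universal encoder may go on learning about the source at a constant rate, however much it has seen.

In their example $\mathcal B$, a source emits the symbol 1, except that with a small probability $\epsilon$ it emits one secret symbol about $1/\epsilon$ bits long. The encoder pays for the secret once, around time $1/\epsilon$. It pays almost nothing earlier, and the payment is negligible per symbol much later. Thus a source of $\mathcal B$ typically troubles the encoder over only a short range of blocklengths.

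Is this an accident of the example? Given only that the single letter redundancy is finite, for how long can one source keep the encoder wasteful? Several lines of work come near this question.

**Weak compression.** Kieffer [2] characterized the classes of finite entropy sources for which one code has vanishing per-symbol redundancy against each source. This gives no bound, uniform over the class, on when the code becomes efficient. The data derived formulation of [3] asks when the sample can certify that the expected redundancy will stay small. Its stopping times also depend on the source.

**Tail redundancy.** Boucheron, Garivier and Gassiat [4] showed that finite single letter worst case regret forces sublinear regret. For the average case, Hosseini and Santhanam [5] settled the problem left open in [1]: the limiting per-symbol redundancy $\tau$ equals a single letter quantity, the *tail redundancy*. This is the closest earlier work. It maximizes over sources separately at each blocklength, and so does not say how the blocklengths that are hard for one source are arranged.

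**Uniform laws of large numbers.** Chung [6] proved that the strong law holds uniformly over uniformly integrable families, and Waudby-Smith, Larsson and Ramdas [7] proved a converse for centered variables. When convergence has no uniform rate, one can sometimes still bound the wait for a good stretch of indices. This is the idea of *metastability* [8], and our pigeonhole argument over scales is of that kind. Its tower bound and matching construction recall those for Szemerédi's regularity lemma [9].

Our answer is that $\tau$ is a budget which a source can spend only once. Let $G(t)$ bound the $(1-1/t)$-quantiles of the class. Spending $\delta$ keeps the encoder $\delta$ bits per symbol from the ideal codelength from a blocklength $u$ until at most about $G(u)$. Apart from boundedly many short windows, a source can therefore afford only $\lfloor\tau/\delta\rfloor$ such windows (Theorem 4). In particular, a random blocklength, chosen without looking at the data, makes every class of finite redundancy uniformly compressible in probability (Corollary 5).

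A source can also lay its windows end to end. Under bounded entropy $G$ can be taken exponential, and this gives a tower. The tower already occurs in the closed convex hull of $\mathcal B$, where its height is $\lfloor1/\delta\rfloor$ unless $1/\delta$ is an integer (Theorem 8 and Corollary 9). For example, at a tolerance of $0.3$ bits per symbol, the wait for a good blocklength after $m$ is $2^{2^{2^{\Theta(m)}}}$. The number of iterations is also sharp for a general family of faster growing $G$ (Theorem 10). Lastly, we determine the best possible bounds, in terms of $\tau$, on the probability that a late failure ever occurs (Theorem 11 and Proposition 12).

## 1 Notation and background

We write $\mathbb N=\{1,2,\ldots\}$, $\log=\log_2$, $\log^+=\max(\log,0)$, and $E[Y;A]=E[Y\mathbf 1_A]$. The $k$-fold iterate of $\Phi$ is $\Phi^{\circ k}$. Towers are defined by $\operatorname{tow}_0(t)=t$ and $\operatorname{tow}_{k+1}(t)=2^{\operatorname{tow}_k(t)}$. As in [1], $T_k=\{2^k,\ldots,2^{k+1}-1\}$ for $k\ge0$.

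The averages $\bar Y_n$ of integrable *i.i.d.* variables form a reverse martingale. Doob's inequality therefore gives
$$
P\Big(\sup_n\bar Y_n>\lambda\Big)\le\frac{EY}{\lambda}\quad\text{if }Y\ge0,
\qquad
P\Big(\sup_{n\ge s}|\bar Y_n-EY|>\lambda\Big)\le\frac{\operatorname{Var}Y}{s\lambda^2}.
\tag{1}
$$

### 1.1 Redundancy and bad blocklengths

Let $\mathcal P$ be a nonempty class of distributions over $\mathbb N$. We use $p$ both for a distribution and for its *i.i.d.* measure. A *code* is a probability measure $Q$ on $\mathbb N^\infty$. Its per-symbol excess on a sample from $p$, and the length-$n$ redundancy of the class, are
$$
r_n=\frac1n\log\frac{p(X^n)}{Q(X^n)},
\qquad
R_n=\inf_Q\sup_{p\in\mathcal P}nE_p\,r_n .
$$
The sequence $R_n$ is nondecreasing and subadditive. Hence
$$
\tau=\lim_{n\to\infty}R_n/n
$$
exists, is at most $R_1$, and is finite exactly when $R_1$ is. We also use the standard bound $R_n\ge I(\theta;X^n)$, valid for any random choice $p_\theta$ from $\mathcal P$.

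Throughout, $\delta>0$ and $0<\gamma<1$. Given a code, the blocklength $n$ is *bad* for $p$ if $p(r_n>\delta)>\gamma$, and *good* otherwise. The *waiting time* $W(m)$ is the least $N$ such that, for some code, every $p\in\mathcal P$ has a good blocklength in $[m,N]$. Constants may depend on $\mathcal P$, $\delta$ and $\gamma$, but never on $p$ or $m$.

### 1.2 Tight classes

A *modulus* of $\mathcal P$ is a nondecreasing function $G$ on $[1,\infty)$ with $t\le G(t)<\infty$ and
$$
p(X>G(t))\le1/t\qquad\text{for all }p\in\mathcal P,\ t\ge1 .
$$
A class has a modulus exactly when it is tight. By [1, Lemma 1], every class with $R_1<\infty$ is tight.

### 1.3 An encoder and the tail redundancy

We use a mixture of censoring codes, in the spirit of [4, 5]. Small symbols are learned, and large symbols are spelled out with a fixed distribution $q$. Put
$$
\omega(a)=a\log\big(e^2(1+1/a)\big),\qquad \kappa_\eta=-\log(1-2^{-\eta}).
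$$
The function $\omega$ is increasing and tends to $0$ as $a\to0$.

**Lemma 1.** *For every distribution $q$ of full support there is a code $Q$ with the following property. For every distribution $p$ over $\mathbb N$, with $Z_p=\log^+(p/q)$, every string $x^n$, every $M\in\mathbb N$ and every $\eta>0$,*
$$
\frac1n\log\frac{p(x^n)}{Q(x^n)}
\le\omega(M/n)+\eta+\frac1n\sum_{i:\,x_i>M}\big(Z_p(x_i)+\kappa_\eta\big).
\tag{2}
$$

**Proof.** Let $Q_M$ be the mixture of the *i.i.d.* measures with marginals $x\mapsto\theta_x\mathbf 1\{x\le M\}+\theta_0q(x)$, where $(\theta_0,\ldots,\theta_M)$ is uniform on the simplex. Let $n_x$ count the occurrences of $x\le M$ in $x^n$, and let $n_0$ count the symbols above $M$. For every nonnegative vector $\vartheta$ with sum at most 1,
$$
E\prod_{x=0}^M\theta_x^{n_x}
=\binom{n+M}{M}^{-1}\binom{n}{n_0,\ldots,n_M}^{-1}
\ge\binom{n+M}{M}^{-1}\prod_{x=0}^M\vartheta_x^{n_x}.
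$$
Taking $\vartheta_0=1-2^{-\eta}$ and $\vartheta_x=2^{-\eta}p(x)$ for $1\le x\le M$ gives
$$
Q_M(x^n)\ge\binom{n+M}{M}^{-1}2^{-\eta n}\prod_{i:\,x_i\le M}p(x_i)\prod_{i:\,x_i>M}2^{-\kappa_\eta}q(x_i).
$$
Set $Q=\sum_MQ_M/(M(M+1))$. Since $M(M+1)\le e^M$ and $\binom{n+M}M\le(e(1+n/M))^M$, inequality (2) follows. $\square$

For $q$ of full support and $Z_p$ as above, let
$$
\tau_q=\lim_{M\to\infty}\sup_{p\in\mathcal P}E_p[Z_p(X);X>M].
$$
The next lemma is a form of the theorem of [5]. We include a proof of the version we need.

**Lemma 2.** *If $R_1<\infty$, then $\tau=\min_q\tau_q$.*

**Proof.** Take expectations and the supremum over $p$ in (2). Let $n\to\infty$, then $M\to\infty$ using tightness, then $\eta\to0$. This shows that $\tau\le\tau_q$ for every $q$.

For each $n$, choose a code whose length-$n$ redundancy is at most $R_n+1$. Let $q_{n,u}$ be its conditional distribution after a string $u$ of length less than $n$, chosen arbitrarily if $u$ has probability zero. Let $q$ be a mixture, with positive weights, of all the $q_{n,u}$ and one distribution of full support.

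Fix $n$ and $0<\eta<1$. By tightness there is $L$ with $p(X\le L)^n\ge1-\eta$ for all $p\in\mathcal P$. The chain rule gives
$$
\sum_{|u|<n}p(u)D(p\|q_{n,u})\le R_n+1 .
$$
The strings over $\{1,\ldots,L\}$ carry weight at least $n(1-\eta)$ in this sum. So for each $p$, one of them satisfies $D(p\|q_{n,u})\le d:=(R_n+1)/(n(1-\eta))$. These strings are finite in number, so there is $w>0$ with $q\ge wq_{n,u}$ for all of them.

For any distribution $q'$, the terms $p(x)\log\frac{p(x)}{q'(x)}+(q'(x)-p(x))\log e$ are nonnegative and sum to $D(p\|q')$. Hence $\sum_{x\in A}p(x)\log\frac{p(x)}{q'(x)}\le D(p\|q')+p(A)\log e$ for every set $A$. With $q'=q_{n,u}$ and $A=\{x>M:p(x)>q(x)\}$, we get
$$
E_p[Z_p(X);X>M]\le d+p(X>M)\log(e/w).
$$
Tightness gives $\tau_q\le d$. Now let $n\to\infty$ and $\eta\to0$. $\square$

## 2 Bad blocklengths and tightness

At blocklength $n$, symbols much smaller than $n$ have been learned, while symbols beyond about $G(n)$ have probably not appeared. Only the band between them costs anything, and well separated blocklengths have disjoint bands. We state the resulting count in a form that will be used twice.

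**Lemma 3.** *Let $\mathcal P$ have modulus $G$. Suppose that functions $Z_p:\mathbb N\to[0,\infty)$ satisfy*
$$
\lim_{M\to\infty}\sup_{p\in\mathcal P}E_p[Z_p(X);X>M]\le c<\infty .
$$
*Suppose also that $\rho_n=\rho_n(p,x^n)$ is at most the right side of (2) for all $n,M,\eta$. Put $K=\lfloor c/\delta\rfloor$ and $S_p=\{n:p(\rho_n>\delta)>\gamma\}$. There are constants $C,C_1,C_2\ge1$ such that the following hold for every $p\in\mathcal P$ and $m\in\mathbb N$.*

1. *$S_p$ is covered by at most $K$ long windows $[u,CG(Cu)]$ and at most $C$ short windows $[u,Cu]$, with left endpoints $u\in\mathbb N$.*
2. *Some $n\notin S_p$ satisfies $m\le n\le(C_1G)^{\circ K}(C_1m)$.*
3. *If $G(t)=2^{ht}$ for a constant $h\ge1$, this $n$ is at most $\operatorname{tow}_K(C_2m)$.*

**Proof.** Since $c<(K+1)\delta$, we can fix $\eta>0$ such that
$$
\bar c:=c+\eta\le(K+1)(\delta-4\eta).
$$
By the hypothesis and tightness, there is $M_0$ such that
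$$
Y=(Z_p(X)+\kappa_\eta)\mathbf 1\{X>M_0\}
\quad\text{satisfies}\quad E_pY\le\bar c\quad\text{for all }p\in\mathcal P.
\tag{3}
$$
Choose $a\in(0,1)$ with $\omega(a)\le\eta$, and $b\ge2$ with $1+\bar c+\bar c/\eta+\bar c/\eta^2\le\gamma b$. For $n\ge M_0/a$, the choice $M=\lfloor an\rfloor$ gives
$$
\rho_n\le2\eta+\frac1n\sum_{i\le n}Y_i\mathbf 1\{X_i>an\}.
\tag{4}
$$
Fix $p$, and define
$$
\mu_n=E_p[Y;\,an<X\le G(bn)],\qquad \nu_n=E_p[Y;\,n/b<Y\le bn].
$$
We claim that $n\notin S_p$ whenever
$$
n\ge M_0/a,\qquad \mu_n\le\delta-4\eta,\qquad \nu_n\le\bar c/b .
\tag{5}
$$
To see this, consider four exceptional events concerning $X_1,\ldots,X_n$.

- Some $X_i$ exceeds $G(bn)$. This has probability at most $1/b$.
- Some $Y_i$ exceeds $bn$. This has probability at most $\bar c/b$.
- The average of $Y_i\mathbf 1\{n/b<Y_i\le bn\}$ exceeds $\eta$. By Markov's inequality, this has probability at most $\bar c/(b\eta)$.
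- The average of $V_i=Y_i\mathbf 1\{Y_i\le n/b,\ an<X_i\le G(bn)\}$ exceeds $\mu_n+\eta$. Since $EV_i\le\mu_n$ and $EV_i^2\le n\bar c/b$, Chebyshev's inequality bounds the probability by $\bar c/(b\eta^2)$.

The total probability is at most $\gamma$. Outside these events, (4) gives $\rho_n\le\mu_n+4\eta\le\delta$, proving the claim.

We now cover the $n$ that violate (5). Let $u_1$ be the least $n$ with $\mu_n>\delta-4\eta$, and let $u_{j+1}$ be the least such $n$ exceeding $G(bu_j)/a$, for as long as one exists. The bands $(au_j,G(bu_j)]$ are disjoint, and each contributes more than $\bar c/(K+1)$ to $E_pY$. By (3) there are at most $K$ of them. So at most $K$ intervals $[u_j,G(bu_j)/a]$ cover the violations of the second condition.

The same selection, applied to the ranges $(u/b,bu]$ of $Y$, covers the violations of the third condition by fewer than $b$ intervals $[u,b^2u]$. The interval $[1,M_0/a]$ covers those of the first. Part 1 follows with $C=\max(b^2,M_0/a)$.

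For part 2, start at $n=m$. While $n$ lies in a window, move to the first integer beyond that window. No window is used twice. A short window multiplies $n$ by at most $2C$, and a long window replaces it by at most $2CG(Cn)$. There are at most $C$ short moves and $K$ long ones, so part 2 holds with $C_1=(2C)^{C+2}$.

For part 3, choose $A\ge1$ with $AC_12^{ht}\le2^{At}$ for all $t\ge1$. Induction gives $A\,(C_1G)^{\circ k}(t)\le\operatorname{tow}_k(At)$, so $C_2=AC_1$ suffices. $\square$

**Theorem 4.** *Let $\mathcal P$ have finite single letter redundancy, and let $G$ be a modulus of $\mathcal P$. There is one code with the following properties for all $\delta$ and $\gamma$, where $K=\lfloor\tau/\delta\rfloor$ and $C,C_1,C_2$ are constants.*

1. *The bad blocklengths of each $p\in\mathcal P$ lie in at most $K$ windows $[u,CG(Cu)]$ and at most $C$ windows $[u,Cu]$.*
2. *For every $m$, each $p\in\mathcal P$ has a good blocklength in $[m,(C_1G)^{\circ K}(C_1m)]$.*
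3. *If also $\sup_{p\in\mathcal P}H(p)<\infty$, then for every $m$, each $p\in\mathcal P$ has a good blocklength in $[m,\operatorname{tow}_K(C_2m)]$.*

**Proof.** By Lemma 2, take $q$ with $\tau_q=\tau$, and use the code of Lemma 1. Parts 1 and 2 are Lemma 3 with $\rho_n=r_n$ and $c=\tau$.

Suppose the entropies are bounded. Since $R_1<\infty$, there are $q'$ of full support and $h\ge1$ with
$$
E_p\log\frac1{q'(X)}=H(p)+D(p\|q')\le h\qquad\text{for all }p\in\mathcal P.
$$
Relabel the alphabet so that $q'$ is nonincreasing, which does not change $\tau$. Then $q'(x)\le1/x$, so $E_p\log X\le h$. By Markov's inequality, $2^{ht}$ is a modulus of the relabeled class. Lemmas 1–3 applied to that class give a code satisfying part 3.

To have all three parts for one code, average the two codes. This adds at most $1/n$ to each excess. Apply the conclusions for the two codes with a tolerance $\delta'<\delta$ such that $\lfloor\tau/\delta'\rfloor=K$. The blocklengths below $1/(\delta-\delta')$ form one further short window, which only changes the constants. $\square$

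The positions of the windows depend on the source, but their number is bounded. A blindly chosen blocklength therefore usually misses them.

**Corollary 5.** *Suppose $R_1<\infty$. There is a constant $J$ such that, for every $m$, there are $J$ blocklengths, all at least $m$, with the following property. If $\nu$ is uniform among them and independent of the sample, the code of Theorem 4 satisfies $P(r_\nu>\delta)\le2\gamma$ for every $p\in\mathcal P$.*

**Proof.** Take $J\ge(K+C)/\gamma$, $n_1=m$ and $n_{j+1}>CG(Cn_j)$. No window contains two of the $n_j$, so at most $K+C$ of them are bad for any one source. $\square$

## 3 Sources that stay hard

We now show that the number of long windows in Theorem 4 cannot in general be reduced when $\tau/\delta$ is not an integer.

### 3.1 Sparse sources

A source of $\mathcal B$ has one secret. To trouble the encoder for longer, we spread the same probability over many secrets.

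**Construction.** Let $A_1,A_2,\ldots$ be finitely or countably many disjoint subsets of $\mathbb N\setminus\{1\}$, where $A_j$ is divided into $v_j$ cells of $2^{\ell_j}$ elements each. Let $\epsilon_j>0$ have sum at most 1. A *key* $\theta$ selects one element from every cell. The source $p_\theta$ gives probability $\epsilon_j/v_j$ to each selected element of $A_j$, and the remaining probability to 1.

Let $\mathbb P$ be the joint law of a key with independent uniform selections and a sample from $p_\theta$. Let $N_j(n)$ count the visits of $X^n$ to $A_j$, and let $d_j(n)$ count the distinct symbols of $A_j$ in $X^n$. $\square$

**Lemma 6.** *(a) For every code, every $\eta>0$ and every $m$, with $\mathbb P$-probability at least $1-2^{-\eta m}/(1-2^{-\eta})$,*
$$
r_n>\frac1n\sum_j\ell_jd_j(n)-\eta\qquad\text{for all }n\ge m .
$$
*(b) For $\beta>0$ and $s\in\mathbb N$,*
$$
\mathbb P\big(d_j(n)<(1-2\beta)n\epsilon_j\text{ for some }s\le n\le v_j\big)
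\le\frac1{\beta^2s\epsilon_j}+\frac{\epsilon_j}\beta .
$$

**Proof.** (a) Let $\bar p$ be the law of the sample under $\mathbb P$. All keys consistent with $X^n$ give it the same probability, and each distinct symbol of $A_j$ fixes the selection in one cell. Therefore, almost surely,
$$
\bar p(X^n)=p_\theta(X^n)\,2^{-\sum_j\ell_jd_j(n)} .
$$
Markov's inequality gives $\mathbb P\big(Q(X^n)\ge2^{\eta n}\bar p(X^n)\big)\le2^{-\eta n}$, which is Barron's pointwise converse [10]. Sum over $n\ge m$.

(b) By (1), the probability that $N_j(n)<(1-\beta)n\epsilon_j$ for some $n\ge s$ is at most $1/(\beta^2s\epsilon_j)$. Let $\xi_i$ indicate that $X_i$ lies in $A_j$ and repeats an earlier symbol. Then $E\xi_i\le(i-1)\epsilon_j^2/v_j$. For all $n\le v_j$,
$$
\frac{N_j(n)-d_j(n)}n=\frac1n\sum_{i\le n}\xi_i\le\sum_{i\le v_j}\frac{\xi_i}i .
$$
The last sum has mean at most $\epsilon_j^2$, so it exceeds $\beta\epsilon_j$ with probability at most $\epsilon_j/\beta$. $\square$

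### 3.2 The tower

**Construction.** For $c>0$, let
$$
\mathcal L_c=\{p:E_p\lfloor\log X\rfloor\le c\}.
$$
The class $\mathcal B$ of [1] consists of the distributions with mass $\epsilon\in(0,1]$ on one element of $T_{\lfloor1/\epsilon\rfloor}$ and the rest on 1. Its closed convex hull in total variation is $\mathcal L_1$.

Indeed, $\mathcal L_1$ is closed, convex and contains $\mathcal B$. Conversely, for $x\in T_k$ with $k\ge1$, let $p_x\in\mathcal B$ put mass $1/k$ on $x$. Every $p\in\mathcal L_1$ is a mixture of the $p_x$, with weights $p(x)\lfloor\log x\rfloor$, and the point mass at 1. That point mass is a limit of members of $\mathcal B$. $\square$

We will use the distribution
$$
q^*(x)=\frac{2^{-k}}{(k+1)(k+2)}\qquad(x\in T_k,\ k\ge0).
$$

**Proposition 7.** *The class $\mathcal L_c$ has bounded entropy, finite single letter redundancy, modulus $2^{(c+1)t}$, and $\tau=c$. The class $\mathcal B$ has $\tau=1$.*

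**Proof.** On $T_k$ we have $\log(1/q^*)\le3k+1$, so $H(p)+D(p\|q^*)\le3c+1$. The modulus follows from Markov's inequality. Since $\log(1/q^*)=(1+o(1))k$ on $T_k$,
$$
\lim_{M\to\infty}\sup_{p\in\mathcal L_c}E_p\Big[\log\frac1{q^*(X)};X>M\Big]\le c .
\tag{6}
$$
Lemma 2 gives $\tau\le c$. For the converse, put mass $c/k$ on a uniformly chosen $\theta\in T_k$ and the rest on 1. Then
$$
R_n\ge I(\theta;X^n)=k\big(1-(1-c/k)^n\big)\longrightarrow cn\qquad(k\to\infty).
\tag{7}
$$
For $c=1$ these sources belong to $\mathcal B\subset\mathcal L_1$. $\square$

**Theorem 8.** *Let $K\ge1$ be an integer with $K\delta<c$. There is $\alpha>0$ such that, for all sufficiently large $m$ and every code, some $p\in\mathcal L_c$ satisfies*
$$
p\big(r_n>\delta\ \text{ for every }m\le n\le\operatorname{tow}_K(\alpha m)\big)\ge1-\gamma .
$$

**Proof.** Choose $\lambda\in(\delta,c/K)$, then $\beta\in(0,1/2)$, then $b\ge1$, so that
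$$
(1-2\beta)\lambda-\beta\ge\delta,\qquad
K(\lambda+3\beta)\le c,\qquad
\frac K{\beta^2b}\le\frac\gamma2 .
\tag{8}
$$
Set $n_0=m$. For $1\le j\le K$, define
$$
\epsilon_j=\frac b{n_{j-1}},\quad
\ell_j=\Big\lceil\frac\lambda{\epsilon_j}\Big\rceil,\quad
h_j=\Big\lceil\frac\beta{\epsilon_j}\Big\rceil,\quad
n_j=v_j=2^{h_j},\quad
A_j=T_{\ell_j+h_j}.
$$
For large $m$ we have $n_j>n_{j-1}$ and $\epsilon_j\le\min(\beta,1/K)$. The indices $\ell_j+h_j$ then increase strictly, so these parameters define sparse sources. All of them belong to $\mathcal L_c$, because
$$
E_{p_\theta}\lfloor\log X\rfloor=\sum_j\epsilon_j(\ell_j+h_j)\le\sum_j(\lambda+\beta+2\epsilon_j)\le c .
$$

Apply Lemma 6(a) with $\eta=\beta$, and Lemma 6(b) with $s=n_{j-1}$ for each $j$. The exceptional events have total probability at most
$$
\frac{2^{-\beta m}}{1-2^{-\beta}}+\frac K{\beta^2b}+\frac{Kb}{\beta m},
$$
which is at most $\gamma$ for large $m$. Outside them, for every $j$ and every $n\in[n_{j-1},n_j]$,
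$$
r_n>(1-2\beta)\epsilon_j\ell_j-\beta\ge\delta .
$$
Hence, for some key, $r_n>\delta$ throughout $[m,n_K]$ with probability at least $1-\gamma$.

Finally, put $\alpha=\beta/(2b)<1$, so that $n_j\ge2^{2\alpha n_{j-1}}$. Once $\alpha2^{\alpha m}\ge1$, this gives $\alpha n_j\ge2^{\alpha n_{j-1}}$. Thus $n_K\ge\operatorname{tow}_K(\alpha m)$. $\square$

In Theorem 8 the code fails at all these blocklengths on the same sample path. So no rule for ending the block within that range can help, even one that knows the source. Conversely, the encoder can find a suitable place to stop from the data alone, within a tower of the height given by Theorem 4.

**Corollary 9.** *Consider $\mathcal L_c$, and let $K=\lfloor c/\delta\rfloor$.*

1. *If $c/\delta$ is not an integer, then $W(m)=\operatorname{tow}_K(\Theta(m))$ as $m\to\infty$.*
2. *There are a code, a constant $C$ and, for each $m$, a stopping time $\sigma\ge m$ not depending on the source, such that every $p\in\mathcal L_c$ satisfies*
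$$
p\big(\sigma\le\operatorname{tow}_K(Cm)\text{ and }r_\sigma\le\delta\big)\ge1-\gamma .
$$

**Proof.** The upper bound in part 1 follows from Theorem 4 and Proposition 7. The lower bound is trivial if $K=0$. Otherwise it is Theorem 8, used with an error probability smaller than $1-\gamma$.

For part 2, let $Q$ be the code of Lemma 1 for $q^*$. Put
$$
\hat r_n=\frac1n\log\frac{\sup_{p'}p'(X^n)}{Q(X^n)}\ge r_n ,
$$
where the supremum is over all distributions on $\mathbb N$. This is the codelength per symbol minus the empirical entropy, which the encoder can observe. Since $\log^+(p'/q^*)\le\log(1/q^*)$, it is bounded by the right side of (2) with $Z_p=\log(1/q^*)$. By (6), Lemma 3 applies to $\rho_n=\hat r_n$. Take $\sigma=\min\{n\ge m:\hat r_n\le\delta\}$. $\square$

### 3.3 Heavier tails

Without an entropy bound, the wait can be longer than any tower of fixed height. The iterated modulus in Theorem 4 is still the right bound.

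**Theorem 10.** *Let $c>0$, and let $G=2^\phi$, where $\phi:[1,\infty)\to[1,\infty)$ and $\phi(t)/t$ is nondecreasing and unbounded. There is a class $\mathcal P$ with modulus $G$ and $\tau=c$ that has the following property. If $K\ge1$ is an integer with $K\delta<c$, there is $\alpha>0$ such that, for all sufficiently large $m$ and every code, some $p\in\mathcal P$ satisfies*
$$
p\big(r_n>\delta\ \text{ for every }m\le n\le\Psi^{\circ K}(m)\big)\ge1-\gamma,
\qquad\text{where }\Psi(t)=G(\alpha t).
$$

**Proof.** Let $t$ range over the powers of two from $t_0$ on, and put $k_t=\lfloor\phi(t/2)\rfloor-1$. Take $t_0\ge4$ so large that $k_t\ge\max(1,ct)$ for all these $t$. The $k_t$ increase strictly, since $\phi(t)\ge2\phi(t/2)$.

Let $q$ equal $2^{-k_t}/t$ on each $T_{k_t}$, with its remaining mass spread so that it has full support. Let $\mathcal P$ consist of the distributions supported on $\{1\}\cup\bigcup_tT_{k_t}$ such that
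$$
p(T_{k_t})\le\frac1t\ \text{ for all }t,
\qquad
\sum_{x>1}p(x)\log^+\frac{p(x)}{q(x)}\le c .
$$
Elements of $T_{k_t}$ are below $G(t/2)$. Hence $p(X>G(s))\le\sum_{t>2s}1/t\le1/s$, and $G$ is a modulus. Also $R_1\le c+\log(1/q(1))$ and $\tau\le\tau_q\le c$. The sources in (7) with $k=k_t$ belong to $\mathcal P$, so $\tau=c$.

Choose $\lambda,\beta,b$ as in (8), and set $n_0=m$. For $1\le j\le K$, let $t_j$ be the power of two in $(n_{j-1}/(2b),\,n_{j-1}/b]$, and define
$$
\epsilon_j=1/t_j,\qquad \ell_j=\lceil\lambda t_j\rceil,\qquad A_j=T_{k_{t_j}},\qquad n_j=v_j=2^{k_{t_j}-\ell_j}.
$$
For large $m$,
$$
k_{t_j}-\ell_j\ge\phi(t_j/2)-\lambda t_j-3\ge\tfrac12\phi(t_j/2)\ge\phi(t_j/4).
$$
With $\alpha=1/(8b)$, it follows that $n_j\ge G(\alpha n_{j-1})\ge2n_{j-1}$. In particular, the $t_j$ are distinct.

On the selected elements of $A_j$ we have $p_\theta/q=2^{\ell_j}$, and $\sum_j\epsilon_j\ell_j\le K(\lambda+\beta)\le c$. So every $p_\theta$ belongs to $\mathcal P$. Since $n_{j-1}\epsilon_j\ge b$ and $\epsilon_j\le2b/m$, Lemma 6 applies as in the proof of Theorem 8. For some key, it gives $r_n>\delta$ throughout $[m,n_K]$ with probability at least $1-\gamma$. $\square$

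For these moduli, $C_1G(t)\le G\big((1+\log C_1)t\big)$. So when $c/\delta$ is not an integer, the upper bound of Theorem 4 and the lower bound of Theorem 10 differ only in the constant inside $G$.

## 4 Failing at some late blocklength

So far we have counted the blocklengths at which failure is likely. We now ask how likely it is that a late failure occurs at all. Define
$$
\pi(\delta)=\inf_Q\ \lim_{m\to\infty}\ \sup_{p\in\mathcal P}\ p\big(r_n>\delta\text{ for some }n\ge m\big).
$$
The lower bound below adapts the Borel–Cantelli converse to the strong law, as used in [7]. An additional step is needed because the excess of an arbitrary code is not a sum of independent terms.

**Theorem 11.** *For every class $\mathcal P$ over $\mathbb N$, with $\tau=\infty$ allowed,*
$$
1-e^{-\tau/\delta}\le\pi(\delta)\le\min(1,\tau/\delta).
$$
*In particular, $R_1<\infty$ if and only if $\pi(\delta)<1$ for some $\delta$, and $\tau=0$ if and only if $\pi(\delta)=0$ for some $\delta$.*

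**Proof.** For the upper bound we may assume $\tau<\infty$. Use the code of Lemma 1 with $\tau_q=\tau$. For $0<\eta<\delta/2$, define $Y$ as in (3), with $E_pY\le\tau+\eta$. Inequality (2) with $M=M_0$ gives $r_n\le2\eta+\bar Y_n$ as soon as $\omega(M_0/n)\le\eta$. By (1), $\pi(\delta)\le(\tau+\eta)/(\delta-2\eta)$. Let $\eta\to0$.

For the lower bound we may assume $\pi(\delta)<1$. Let $0<\alpha<1-\pi(\delta)$. There is a code $Q$ such that, for all large $m$, the event $F=\{r_n\le\delta\text{ for all }n\ge m\}$ has probability at least $\alpha$ under every $p\in\mathcal P$.

Let $q_n$ be the law of $X_n$ under $Q$. Choose $q$ of full support with $q\ge q_n/(2n(n+1))$ for all $n$, and put $Z_p=\log^+(p/q)$. For $n\ge m$ and $x\in\mathbb N$,
$$
p(F,\,X_n=x)\le p(r_n\le\delta,\,X_n=x)\le2^{\delta n}q_n(x)\le2n(n+1)2^{\delta n}q(x).
$$
Fix $\lambda>\delta$. Summing over the $x$ with $q(x)<2^{-\lambda n}p(x)$ gives
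$$
p\big(F,\,Z_p(X_n)>\lambda n\big)\le2n(n+1)2^{-(\lambda-\delta)n}.
$$
Fix $0<\eta<\alpha$, and take $m$ so large that these bounds sum to at most $\eta$ over $n\ge m$. This choice does not depend on $p$. By independence,
$$
\begin{aligned}
\alpha-\eta
&\le p\big(Z_p(X_n)\le\lambda n\text{ for all }n\ge m\big)\\
&\le\exp\Big(-\sum_{n\ge m}p(Z_p(X)>\lambda n)\Big)
\le\exp\Big(-\frac1\lambda E_p(Z_p(X)-\lambda m)^+\Big).
\end{aligned}
$$
Consequently, for every $p\in\mathcal P$ and every $M\ge0$,
$$
E_p[Z_p(X);X>M]\le\lambda m\,p(X>M)+\lambda\ln\frac1{\alpha-\eta}.
$$
The case $M=0$ shows that $R_1<\infty$, so $\mathcal P$ is tight. Letting $M\to\infty$ and using Lemma 2, we obtain $\tau\le\tau_q\le\lambda\ln(1/(\alpha-\eta))$. Now let $\eta\to0$, $\lambda\to\delta$ and $\alpha\to1-\pi(\delta)$. $\square$

The class $\mathcal B$ and its closed convex hull have the same $\tau$, and lie at opposite ends of this range.

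**Proposition 12.** *For every $\delta>0$, the class $\mathcal B$ has $\pi(\delta)=1-e^{-1/\delta}$, and the class $\mathcal L_c$ has $\pi(\delta)=\min(1,c/\delta)$.*

**Proof.** By Theorem 11 and Proposition 7, only one inequality is needed in each case.

For $\mathcal B$, let $Q$ draw $x$ from $q^*$ and a uniform $\vartheta\in[0,1]$, then independently at each time emit $x$ with probability $\vartheta$ and 1 otherwise. Consider a source with secret $x\in T_k$, so that $p(x)\le1/k$. Until $x$ appears, $nr_n\le\log(n+1)$. Afterwards, $nr_n\le\log(n+1)+\log(1/q^*(x))$.

Fix $0<\eta<\delta$, and take $m$ so large that $\log(n+1)\le\eta n$ for $n\ge m$. A failure at $n\ge m$ requires that $x$ has appeared by time $n$, and that
$$
m\le n<s_k:=\frac{k+\log((k+1)(k+2))}{\delta-\eta}.
$$
Thus failure is impossible unless $s_k>m$, and it has probability at most $1-(1-1/k)^{s_k}$. As $m\to\infty$ only large $k$ remain, so $\pi(\delta)\le1-e^{-1/(\delta-\eta)}$. Let $\eta\to0$.

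For $\mathcal L_c$, it suffices to treat $\delta\ge c$, because $\pi$ is nonincreasing. We use Takács's ballot theorem [11]: if $S_n$ are the partial sums of *i.i.d.* nonnegative integer variables, then
$$
P(S_n<n\text{ for all }1\le n\le s\mid S_s)=(1-S_s/s)^+ .
$$
Fix a code, $m$, $\lambda>\delta$ and $0<c'<c$. For a large integer $k$, take sparse sources with a single set and parameters
$$
\epsilon_1=\frac{c'}{\lambda k},\quad \ell_1=\lceil\lambda k\rceil,\quad h=\lceil5\log k\rceil,\quad v_1=2^h,\quad A_1=T_{\ell_1+h}.
$$
These belong to $\mathcal L_c$ for large $k$, since $\epsilon_1(\ell_1+h)\to c'$. The ballot theorem with $S_n=kN_1(n)$ and $s=k^2$ gives
$$
\mathbb P\big(kN_1(n)\ge n\text{ for some }1\le n\le k^2\big)
=E\min\big(1,N_1(k^2)/k\big)\longrightarrow c'/\lambda .
$$
The limit holds because $N_1(k^2)/k$ has mean $c'/\lambda<1$ and variance at most $1/k$.

The probability of a visit to $A_1$ before time $m$, or of a repeated symbol of $A_1$ by time $k^2$, is at most $m\epsilon_1+k^4/v_1\to0$. When neither happens, any $n\le k^2$ with $kN_1(n)\ge n$ satisfies $n\ge m$ and $\ell_1d_1(n)\ge\lambda n$. Lemma 6(a) with $\eta=\lambda-\delta$ now yields
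$$
\sup_{p\in\mathcal L_c}p\big(r_n>\delta\text{ for some }n\ge m\big)\ge\frac{c'}\lambda-\frac{2^{-\eta m}}{1-2^{-\eta}} .
$$
Let $m\to\infty$, then $\lambda\to\delta$ and $c'\to c$. $\square$

We close with three comments on the scope of the results.

First, Theorem 4 has no analogue for expected excess. Given a code and a horizon $L$, each $T_k$ contains a symbol $x$ that appears by time $L$ with $Q$-probability at most $L2^{-k}$. Let $p\in\mathcal B$ put mass $1/k$ on $x$, and put $a_n=1-(1-1/k)^n$. For $n\le L$, data processing gives $nE_pr_n\ge a_n(k-\log L)-H_2(a_n)$, where $H_2$ is binary entropy. This bound tends to $n$ as $k\to\infty$. So one source can keep $E_pr_n$ above any level below 1 on an arbitrarily long initial interval.

Second, finite redundancy cannot be weakened to tightness. The tight class $\mathcal I$ of [1] consists of the sparse sources with $A_i=T_i$, $v_i=1$ and $\epsilon_i=1/(i(i+1))$ for $i\ge1$. Restrict attention to the indices $n^{3/4}\le i\le n$. Over these, $\frac1n\sum_i iN_i(n)$ has mean $\frac14\ln n+O(1)$ and variance at most 1. The probability that any of these sets is visited twice is $O(n^{-1/4})$. By Lemma 6(a), $r_n\to\infty$ in $\mathbb P$-probability, uniformly over codes. Hence Corollary 5 fails for $\mathcal I$, and so does any covering by boundedly many windows.

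Third, when $c/\delta$ is an integer, our bounds for $\mathcal L_c$ place $W(m)$ between towers of heights $c/\delta-1$ and $c/\delta$. We have not determined the waiting time at these thresholds.
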